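# The Price of Protecting Whole Cells in a Graph Federated Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** In graph federated learning, each of $P$ servers works with a cell of $K$ clients, and the servers exchange privatized messages. These messages may be required to hide any one client, or to hide an entire cell. We determine the worst-case price of the stronger requirement, over all statistical tasks and all interactive protocols. Suppose the possible data distributions have bounded densities with respect to a common reference, as in classification with a known feature distribution. Then the price is a squaring of the number of servers, up to factors polynomial in $K$ and logarithmic in the number of distributions. The cells keep their size, each sends one bit, and the square is unavoidable. With public unlabeled features, a polynomial bound holds with no dependence on the model class, so client-private learning is equivalent to learning from $K$-wise statistical queries, for the same $K$. For unrestricted distributions and pure $\epsilon$-privacy, the price with cells of size $m\ge K$ is $\exp(\Theta(\epsilon^2K^2/m))$, up to a polynomial in the length of the protocol.

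## I. Introduction

Rizk and Sayed [1] proposed a federated architecture in which several servers, each with its own clients, are linked by a graph. We call a server together with its clients a *cell*. Their scheme uses secure aggregation [2] inside the cells and graph-homomorphic noise [3] between them. Its privacy analysis replaces the data of one client. However, the sensitivity bound used there depends only on the size of the gradients, and it is unchanged if every client of a server is replaced. The noise is therefore calibrated to hide a whole cell.

This stronger protection matters when a cell is a hospital or a neighborhood with secrets of its own. It could also be very expensive, since a cell can reveal a great deal about its data while hiding each member. How much larger must a network be to do, with every cell hidden, whatever it could do with only each client hidden?

The two requirements were distinguished in [4]. For client privacy, optimal rates are known for particular tasks, such as convex learning and regression [5]–[7]. When each cell speaks once, cell privacy is polynomially equivalent to $K$-wise statistical queries [8], [9]. Such equivalences can fail when parties speak repeatedly [10].

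There are two general ways to pass from the weaker requirement to the stronger. Group privacy followed by the simulation of [8] costs a factor exponential in $\epsilon K$. The conversions of [11]–[13] are designed for a trusted curator, and the one in [12] gives every party a data set nearly quadratic in the total original sample size. Enlarging the cells changes the problem: the number of servers a task needs can depend exponentially on $K$, which is fixed by the infrastructure.

We answer the question in three settings.

- For *flat* families of distributions, about $P^2$ cells of the same size suffice (Theorem 1) and can be necessary (Theorem 4).
- For arbitrary distributions, cells of size $m$ incur an overhead of $\exp(\Theta(\epsilon^2K^2/m))$ (Theorems 2 and 5).
- For binary labels with public features, $\mathrm{poly}(P,K)$ cells of the same size suffice, whatever the dimension, the model class or the amount of interaction (Theorem 3).

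The main step is to show that if a private network can tell the true distribution from a model, then $K-1$ true records produce a test that separates the two. The last record of a cell supplies the sign of this test. One cell can therefore vote on how the model should change, without ever publishing the test.

## II. Problem Set Up

Each client holds a record in a finite set $\mathcal X$, and $S_p\in\mathcal X^K$ denotes the data of cell $p$. The records are drawn independently from an unknown distribution $D$. Computation inside a cell is unrestricted and unobserved. The graph is connected, and an observer sees every message between servers. We may therefore treat all messages as broadcasts.

A *protocol* starts with a finite public random string and continues with finitely many bits. The past determines which server speaks next. Its bit depends on the past, its data and its private coins. Servers may speak many times and reuse their coins, as they do when cancelling earlier noise. The output is a function of the transcript.

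For every transcript or prefix $t$,

$$\Pr[t\mid S_1,\dots,S_P]=c(t)\prod_{p=1}^P q_p(t;S_p).\tag{1}$$

Here $c(t)$ is the probability of the public string, and $q_p(t;S_p)$ is the probability that server $p$ sends its bits in $t$ when it is fed the rest of $t$. We write $Q_D$ for the law of the transcript when the records come from $D$.

**Definition 1 (Client and cell privacy).** A protocol is *$(\epsilon,\delta)$-client-private* if the transcript laws $Q,Q'$ on any two inputs differing in one record satisfy $Q(E)\le e^\epsilon Q'(E)+\delta$ for all events $E$. It is *$\epsilon_0$-cell-private* if $Q(E)\le e^{\epsilon_0}Q'(E)$ for any two inputs that differ arbitrarily within one cell.

**Definition 2 (Simulation).** A protocol *$\eta$-simulates* $\Pi$ on a family $\mathcal D$ if, for every $D\in\mathcal D$, its output on records from $D$ is within total variation distance $\eta$ of the transcript law $Q_D$ of $\Pi$.

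A simulation solves every task that $\Pi$ solves, losing at most $\eta$ in success probability.

All our simulations consist of *votes*. A function $v$ with values in $[-1,1]$ is chosen from the public past. A fresh cell with data $S$ then sends one sign $b\in\{\pm1\}$ with

$$\mathbb E[b\mid S]=\kappa\,v(S),\qquad \kappa=\tanh(\epsilon_0/2).$$

Each cell votes once and $(1+\kappa)/(1-\kappa)=e^{\epsilon_0}$. Hence every voting protocol is $\epsilon_0$-cell-private.

We write $\langle\phi,D\rangle=\sum_x\phi(x)D(x)$. For nonnegative vectors, let $H(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2$. Then $H^2$ is jointly convex and $H^2\le\|Q-Q'\|_1$. For probability vectors, $\mathrm{TV}\le H$.

## III. Performance Analysis

### A. Modeling Conditions

Throughout, $\epsilon,\epsilon_0,\eta\in(0,1]$, so that $\kappa\ge\epsilon_0/3$. Each result states which of the following assumptions it needs.

**Assumption 1 (Client privacy).** The protocol $\Pi$ has $P$ cells of size $K$ and is $(\epsilon,\delta)$-client-private with $\delta\le\eta^2/(128PK^2)$.

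Some bound on $\delta$ is needed, because the definition allows each cell to publish its data with probability $\delta$.

**Assumption 2 (Flat family).** The family $\mathcal D$ is finite and $\sum_x\max_{D\in\mathcal D}D(x)\le\Gamma$.

Equivalently, there is a distribution $D_0$ with $D\le\Gamma D_0$ for all $D\in\mathcal D$. This is the flatness condition of [9]. For a fixed feature distribution and $c$ possible labels, it holds with $\Gamma=c$.

**Assumption 3 (Public features).** A record is a pair $(a,y)$ with $y\in\{\pm1\}$. Independent unlabeled samples from the distribution of $a$ are publicly available.

### B. Error Decomposition

We will run $\Pi$ on synthetic records drawn from a model $D'$, so we need to bound the distance between $Q_D$ and $Q_{D'}$. The first lemma splits this distance over the cells. It is due to Jayram [14] and was applied to distributed estimation in [15], [16]. We include its short proof.

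**Lemma 1 (Splitting over cells).** Fix a protocol and two distributions $\nu,\nu'$ for the data of a cell. For a set $A$ of cells, let $Q^A$ be the transcript law when the cells are independent, with law $\nu'$ in $A$ and $\nu$ outside $A$. Then

$$H^2(Q^{\{1,\dots,P\}},Q^\emptyset)\le4\sum_{p=1}^PH^2(Q^{\{p\}},Q^\emptyset).$$

*Proof.* Put $u_A=\sqrt{Q^A}-\sqrt{Q^\emptyset}$. For disjoint $A,A'$, equation (1) gives $Q^AQ^{A'}=Q^{A\cup A'}Q^\emptyset$ pointwise. Hence $\|u_{A\cup A'}\|=\|u_A-u_{A'}\|$.

Partition the cells into an even number $n$ of blocks $A_i$. We have
$$\sum_{i<j}\|u_{A_i}-u_{A_j}\|^2\le n\sum_i\|u_{A_i}\|^2,$$
and a random perfect matching contains each pair with probability $1/(n-1)$. So the blocks can be merged in pairs while multiplying $\sum_i\|u_{A_i}\|^2$ by at most $n/(n-1)$.

Add silent cells until $P$ is a power of two, and merge repeatedly, starting from singletons. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. ∎

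**Lemma 2 (A test from $K-1$ records).** Let $\Pi$ be $(\epsilon,\delta)$-client-private. There is a randomized rule that maps records $z_1,\dots,z_{K-1}$ and an array $Y\in\mathcal X^{P\times K}$ to a function $\phi:\mathcal X\to[-1,1]$, with the following property. For any $D,D'$, draw the $z_k$ from $D$ and the entries of $Y$ from $D'$, all independently, and set

$$G(D,D')=\mathbb E\,\langle\phi,D-D'\rangle^2.$$

Then

$$H^2(Q_D,Q_{D'})\le8PK^2\big(\epsilon^2G(D,D')+8\delta\big).\tag{2}$$

*Proof.* Fix $x_0\in\mathcal X$. The rule picks a position $(p,k)$ uniformly and replaces the first $k-1$ records of cell $p$ in $Y$ by $z_1,\dots,z_{k-1}$. Let $R_x$ be the transcript law on this array when position $(p,k)$ holds $x$. The rule draws $t\sim R_{x_0}$. It lets $r_t(x)$ be the ratio $R_x(t)/R_{x_0}(t)$ clipped to $[e^{-\epsilon},e^\epsilon]$, and returns

$$\phi(x)=\frac{r_t(x)-\cosh\epsilon}{\sinh\epsilon}.$$

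Condition on $p,k,z,Y$. Put $\tilde R_x(t)=r_t(x)R_{x_0}(t)$, taken to be zero where $R_{x_0}(t)=0$. Privacy gives

$$\|R_x-\tilde R_x\|_1=\sum_t\big(R_x(t)-e^\epsilon R_{x_0}(t)\big)_++\sum_t\big(e^{-\epsilon}R_{x_0}(t)-R_x(t)\big)_+\le2\delta.$$

Write $R_D$ and $\tilde R_D$ for the averages over $x\sim D$. Then $H(R_D,\tilde R_D)\le\sqrt{2\delta}$, and likewise for $D'$. Since $r_t\ge e^{-\epsilon}$ and $e^\epsilon\sinh^2\epsilon\le4\epsilon^2$,

$$H^2(\tilde R_D,\tilde R_{D'})\le\frac{e^\epsilon}{4}\,\mathbb E_t\langle r_t,D-D'\rangle^2\le\epsilon^2\,\mathbb E_t\langle\phi,D-D'\rangle^2.$$

The triangle inequality now yields

$$H^2(R_D,R_{D'})\le2\epsilon^2\,\mathbb E_t\langle\phi,D-D'\rangle^2+16\delta.\tag{3}$$

Let $Q^{p,k}$ be the transcript law when the first $k$ records of cell $p$ come from $D$ and all other records come from $D'$. Averaging $R_D$ and $R_{D'}$ over $z,Y$ gives $Q^{p,k}$ and $Q^{p,k-1}$. By convexity, the average of the right side of (3) bounds $H^2(Q^{p,k},Q^{p,k-1})$. Lemma 1, the triangle inequality and Cauchy–Schwarz give

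$$H^2(Q_D,Q_{D'})\le4K\sum_{p,k}H^2(Q^{p,k},Q^{p,k-1}).$$

The sum has $PK$ terms, and (2) follows. ∎

Under Assumption 1, inequality (2) becomes

$$\mathrm{TV}^2(Q_D,Q_{D'})\le W\,G(D,D')+\eta^2/2,\qquad W=8PK^2\epsilon^2.\tag{4}$$

The test $\phi$ depends on private data, and the sign of $\langle\phi,D-D'\rangle$ is unknown. A single vote deals with both difficulties. Let $S=(z_1,\dots,z_K)$ be the data of a cell, $x'$ one more synthetic record, and $x$ a public point. Define

$$v_x(S;Y,x')=\tfrac12\,\mathbb E_\phi\big[(\phi(z_K)-\phi(x'))\,\phi(x)\big]\in[-1,1],\tag{5}$$

where the expectation is over the coins of the rule.

Let $\psi_{D,D'}(x)$ be the mean of (5) when $S$ is drawn from $D$ and $(Y,x')$ from $D'$. Since $z_K$ and $x'$ are independent of $\phi$,
$$\psi_{D,D'}(x)=\tfrac12\mathbb E\big[\langle\phi,D-D'\rangle\,\phi(x)\big].$$
Therefore

$$\langle\psi_{D,D'},\,D-D'\rangle=\tfrac12\,G(D,D').\tag{6}$$

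Thus the mean vote points from the model towards the truth whenever the network can distinguish them.

### C. General Simulation Results

**Theorem 1 (Squaring suffices).** Under Assumptions 1 and 2, $\Pi$ is $\eta$-simulated on $\mathcal D$ by a voting protocol with

$$N=\left\lceil\frac{2^{13}\,\Gamma\,P^2K^4\epsilon^4\ln|\mathcal D|}{\kappa^2\eta^4}\right\rceil$$

cells of size $K$.

*Proof.* The case $|\mathcal D|=1$ is trivial. Otherwise, first let $D$ be random with a known prior on $\mathcal D$.

Before vote $i$, let $D_i$ be the posterior mean of $D$ given the public past. Draw a public point $x\sim D_i$. Ask for the vote (5), averaged over $(Y,x')$ drawn from $D_i$. After $N$ votes, pick $i$ uniformly and output a run of $\Pi$ on synthetic records from $D_i$.

Condition on the past before vote $i$. Put $g_i=\mathbb E\,G(D,D_i)$ and $\psi_D=\psi_{D,D_i}$, with moments taken under the posterior. We have $\mathbb E D(x)=D_i(x)$ and $\operatorname{Var}D(x)\le D_i(x)\max_{D\in\mathcal D}D(x)$. So (6) and Cauchy–Schwarz give

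$$\frac{g_i}2=\sum_x\operatorname{Cov}\big(\psi_D(x),D(x)\big)\le\Big(\Gamma\sum_xD_i(x)\operatorname{Var}\psi_D(x)\Big)^{1/2}.$$

Given $D$ and $x$, the vote has mean $\kappa\psi_D(x)$. By Pinsker's inequality, its mutual information with $D$, given $x$, is at least $\frac{\kappa^2}2\operatorname{Var}\psi_D(x)$. Averaging over $x$, vote $i$ carries at least $\kappa^2g_i^2/(8\Gamma)$ nats about $D$.

By the chain rule, all the votes together carry at most $\ln|\mathcal D|$ nats. Hence

$$\frac1N\sum_{i=1}^N\mathbb Eg_i\le\sqrt{\frac{8\Gamma\ln|\mathcal D|}{\kappa^2N}}\le\frac{\eta^2}{4W}.$$

By (4) and convexity, the total variation error of the simulation, averaged over the prior, is at most $\sqrt3\,\eta/2$.

It remains to remove the prior. Consider the vectors in $\mathbb R^{\mathcal D}$ that bound from above the errors of some $N$-vote protocol. They form a convex set, because protocols can be mixed using public randomness. Suppose this set missed the open set $\{e:e_D<\eta\text{ for all }D\}$. A separating hyperplane would then give a prior under which every $N$-vote protocol has average error at least $\eta$. This contradicts the previous paragraph. ∎

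Charging error to information gain is an idea from [17], and refining synthetic data with distinguishing tests is an idea from [18]. Note that $N$ does not depend on the number of rounds or bits used by $\Pi$.

Without flatness, a public point drawn from the model may almost never fall where $D$ has its mass. The next result uses a different construction, which works for all distributions.

**Theorem 2 (Arbitrary distributions).** Let $\Pi$ be $(\epsilon,0)$-client-private with cells of size $K$, and suppose its servers send at most $L$ bits in total. For every $m\ge K$, there is a voting protocol with

$$N=O\!\left(\frac{L^5\ln(2L/\eta)}{\epsilon_0^2\eta^4}\;e^{2\epsilon^2K^2/m}\right)$$

cells of size $m$ that $\eta$-simulates $\Pi$ on all distributions.

*Proof.* Put $C=e^{\epsilon^2K^2/m}$, $\ell=\lfloor m/K\rfloor$ and $w_p(t)=\mathbb E_{S\sim D^K}\,q_p(t;S)$. If $p$ speaks after the prefix $t$, then by (1) the next bit equals $b$ with probability $w_p(tb)/w_p(t)$. We estimate these ratios one bit at a time, as in [19].

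*A variance bound.* Let $t$ have positive probability. By privacy and (1), the function $q_p(t;\cdot)$ is positive and changes by a factor of at most $e^\epsilon$ when one record changes. Arrange $K\ell$ records of a cell in $K$ blocks of size $\ell$. Let $U(t)$ be the average of $q_p(t;\cdot)$ over all choices of one record per block. Its mean is $w_p(t)$.

Let $M_k$ be the conditional mean of $U(t)$ given the first $k$ blocks. Given the first $k-1$ blocks, $M_k/M_{k-1}$ is an average of $\ell$ independent variables with mean one. They take values in some interval $[u,e^\epsilon u]$. Each therefore has variance at most
$$(e^\epsilon u-1)(1-u)\le\sinh^2(\epsilon/2)\le\epsilon^2/2.$$
Since $\ell\ge m/(2K)$,

$$\mathbb E\,U(t)^2\le\Big(1+\frac{\epsilon^2}{2\ell}\Big)^Kw_p(t)^2\le C\,w_p(t)^2.\tag{7}$$

*One step.* Put $\gamma=\eta/(16L)$ and draw the public string of $\Pi$. We maintain estimates $\hat w_p\in[w_p(t)/2,\,2w_p(t)]$, all initially equal to one.

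Suppose $p$ speaks next. Write $w=w_p(t)$ and $\Lambda=2C\hat w_p/\gamma$. Since $U(t0)+U(t1)=U(t)$, the two functions

$$U(tb)\,\mathbf 1\{U(t)\le\Lambda\}/\Lambda,\qquad b\in\{0,1\},$$

take values in $[0,1]$. Estimate each mean to within $\gamma^2/(4C)$, with failure probability at most $\eta/(4L)$. By Hoeffding's inequality, this takes $O(C^2\ln(2L/\eta)/(\kappa^2\gamma^4))$ votes.

Let $\hat w(b)$ be $\Lambda$ times the positive part of the estimate. By (7), truncation costs at most $Cw^2/\Lambda\le\gamma w$. Estimation also costs at most $\gamma w$. Thus

$$|\hat w(b)-w_p(tb)|\le2\gamma w.$$

Draw $b$ with probability proportional to $\hat w(b)$, and set $\hat w_p=\hat w(b)$. If both weights vanish, stop with an arbitrary output.

*Total error.* When both estimates succeed, the law of $b$ is within $2\gamma/(1-4\gamma)\le4\gamma$ of the true law. The new $\hat w_p$ is within a factor of two of $w_p(tb)$ unless $w_p(tb)<4\gamma w$. The true protocol sends such a bit with probability at most $4\gamma$. The factors of the other servers do not change. Coupling the two runs step by step gives a total error of at most $L\,(8\gamma+\eta/(2L))=\eta$. ∎

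Bound (7) is related to the passage from privacy to perfect generalization in [12]. It shows that the overhead is polynomial in $L$ once $m\ge\epsilon^2K^2$. In particular, the cells need not grow when $\epsilon\le K^{-1/2}$.

### D. Performance with Public Features

For binary labels, a stochastic recursion removes the dependence on the family of distributions. Cells vote on public unlabeled points, as the teachers do in [20].

**Theorem 3 (No dependence on the model class).** Under Assumptions 1 and 3, $\Pi$ is $\eta$-simulated on all distributions by a voting protocol with at most $(PK+1)T^2$ cells of size $K$ and $(PK+1)T$ public features, where

$$T=\left\lceil\frac{2^{10}P^2K^4\epsilon^4}{\kappa^2\eta^4}\right\rceil.$$

*Proof.* Let $f(a)=\mathbb E[y\mid a]$. For a function $h$ with values in $[-1,1]$, let $D_h$ have the true feature distribution and conditional label mean $h$. Thus $D=D_f$. For a function $\phi$ on records, put $\phi^\circ(a)=\frac12(\phi(a,1)-\phi(a,-1))$. Then

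$$\langle\phi,D_f-D_h\rangle=\mathbb E_a\big[\phi^\circ(a)\,(f(a)-h(a))\big].\tag{8}$$

*The protocol.* Draw $T$ groups of $PK+1$ public features. Give every point a soft label $h_1=0$, and put $\mu=T^{-1/2}$. Stage $i=1,\dots,T$ has two steps.

1. Give each point of group $i$ an independent label in $\{\pm1\}$ whose mean is its soft label. Call the resulting records $\omega_i=(Y_i,x_i')$.
2. For each point $a$ of a later group, obtain a fresh vote $b$ for the function $\frac12\big(v_{(a,1)}-v_{(a,-1)}\big)(\,\cdot\,;\omega_i)$. Update its soft label by
$$h_{i+1}=\operatorname{clip}_{[-1,1]}(h_i+\mu b).$$

Finally, pick $i$ uniformly and output a run of $\Pi$ on $Y_i$.

*Law of the synthetic records.* For the analysis, add an independent test point $a$. It is updated at every stage by imaginary extra cells and is never labeled. Let $h_i$ be its soft label and put $\bar h_i(a)=\mathbb E[h_i\mid a,\omega_{<i}]$.

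The records $\omega_{<i}$ depend only on the features, cells and coins belonging to groups before $i$. Every other point has its own feature, cells and coins. So, given $\omega_{<i}$, the points of group $i$ and the test point are independent and identically distributed. In particular, $\omega_i$ consists of independent draws from $D_{\bar h_i}$, and it is conditionally independent of $(a,h_i)$.

*Error recursion.* The vote of the test point at stage $i$ therefore satisfies
$$\mathbb E[b\mid a,h_i,\omega_{<i}]=\kappa\,\psi^\circ_{D,D_{\bar h_i}}(a).$$
Write $G_i=G(D,D_{\bar h_i})$. Equations (8) and (6) give $\mathbb E[b\,(f(a)-h_i)]=\frac\kappa2\mathbb EG_i$. Clipping does not increase the distance to $f(a)$, so

$$\mathbb E(f(a)-h_{i+1})^2\le\mathbb E(f(a)-h_i)^2-\mu\kappa\,\mathbb EG_i+\mu^2.$$

The initial error is at most one. Summing over the stages gives

$$\frac1T\sum_{i=1}^T\mathbb EG_i\le\frac2{\kappa\sqrt T}\le\frac{\eta^2}{2W}.$$

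The output law is $\frac1T\sum_i\mathbb E\,Q_{D_{\bar h_i}}$, so (4) and convexity finish the proof. ∎

A *$K$-wise statistical query* returns the mean of a function $v:\mathcal X^K\to[-1,1]$ under $D^K$, up to a tolerance $\tau$ [9], [21].

**Corollary 1 (Equivalence).** Under Assumption 3, the following models simulate one another:

- client-private protocols with cells of size $K$ that satisfy Assumption 1;
- cell-private protocols with cells of size $K$;
- $K$-wise statistical query algorithms.

The overhead is polynomial in the number of cells or queries and in $K$, $1/\tau$, $1/\eta$, $1/\epsilon$ and $1/\epsilon_0$.

*Proof.* Cell privacy implies client privacy, and Theorem 3 turns a client-private protocol into $N$ votes. Each vote can be sampled to within $\eta/N$ from one query of tolerance $\eta/N$. Conversely, each of $n$ queries can be answered by averaging $O(\ln(2n/\eta)/(\kappa\tau)^2)$ votes. ∎

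## IV. Privacy Analysis

We now show that the square in Theorem 1 and the exponential in Theorem 2 are forced by cell privacy. Both lower bounds apply to all cell-private protocols, including those in which servers speak repeatedly.

**Lemma 3 (Cell-private transcripts).** Consider an $\epsilon_0$-cell-private protocol with $N$ cells. Let $Q_\nu$ be its transcript law when the data sets of the cells are independent with law $\nu$. For each $\nu$ there are functions $\phi_{p,t}$ of a cell's data, with values in $[-1,1]$, such that for every $\nu'$,

$$H^2(Q_{\nu'},Q_\nu)\le6\epsilon_0^2\sum_{p=1}^N\mathbb E_{t\sim Q_\nu}\langle\phi_{p,t},\nu'-\nu\rangle^2.$$

*Proof.* By privacy, all transcript laws have the same support. On this support, the function $q_p(t;\cdot)/\langle q_p(t;\cdot),\nu\rangle$ takes values in $[e^{-\epsilon_0},e^{\epsilon_0}]$. Write it as $\cosh\epsilon_0+\phi_{p,t}\sinh\epsilon_0$.

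Switching cell $p$ from $\nu$ to $\nu'$ multiplies the probability of $t$ by $1+\langle\phi_{p,t},\nu'-\nu\rangle\sinh\epsilon_0$. Apply $(\sqrt u-1)^2\le(u-1)^2$, Lemma 1 and $4\sinh^2\epsilon_0\le6\epsilon_0^2$. ∎

**Theorem 4 (Squaring is necessary).** For infinitely many $P$ there is a task with binary labels, a known feature distribution, $K=O(\log P)$ and $\ln|\mathcal D|=O(\log P)$, such that:

1. a one-round $(1,0)$-client-private protocol with $P$ cells of size $K$ solves it with probability at least $0.9$;
2. every $\epsilon_0$-cell-private protocol with cells of size $K$ that solves it with probability at least $2/3$ has $\Omega(P^2/\epsilon_0^2)$ cells.

*Proof.* For an integer $r\ge1$, let $K=9r$ and $d=5r$. The unknown parameter is $s\in\mathbb F_2^d$. With probability $1/2$ a record is blank, meaning that it has a special feature and label $+1$. Otherwise it is $(a,(-1)^{a\cdot s})$, with $a$ uniform in $\mathbb F_2^d$. The task is to find the first coordinate $s_1$.

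Let $n$ be the number of non-blank records in a cell, and put $\pi=\Pr[n\ge d]$. Hoeffding's inequality gives $\pi\le e^{-r/18}$. For $1\le j\le d$,
$$\frac{\Pr[n=j-1]}{\Pr[n=j]}=\frac{j}{K-j+1}\le\frac54.$$
Hence $\mathbb E\,u^{(d-n)_+}\le\pi/(1-5u/4)$ for $0<u<4/5$. In particular,

$$\mathbb E\,e^{-(d-n)_+}\le2\pi,\qquad\mathbb E\,2^{-(d-n)_+/2}\le9\pi.\tag{9}$$

*Part 1.* For $b\in\{0,1\}$, consider the data sets whose linear equations have a unique solution, with first coordinate $b$. Let $\Delta_b(S)$ be the number of records of $S$ that must be replaced to reach such a data set. A server sends $(-1)^b$ with probability $\frac14e^{-\Delta_b(S)}$, and sends $0$ with the remaining probability. Each $\Delta_b$ changes by at most one with a record, and the probability of $0$ lies in $[1/2,1]$. So the protocol is $(1,0)$-client-private.

Let $\rho\le\min(n,d)$ be the rank of the features of a cell. Then $\Delta_{s_1}=d-\rho$ and $\Delta_{1-s_1}\ge\max(d-\rho,1)$. Also $\Pr[\rho=d]\ge\pi\prod_{j\ge1}(1-2^{-j})\ge\pi/4$. Thus $(-1)^{s_1}$ times the message has mean at least $(1-e^{-1})\pi/16\ge\pi/26$. By (9), its second moment is at most $\pi$.

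By Chebyshev's inequality, the sign of the sum of $P=\lceil6760/\pi\rceil$ messages is correct with probability at least $0.9$. Moreover $r\le18\ln P$.

*Part 2.* Let $s$ be uniform. We claim that every $\phi:\mathcal X^K\to[-1,1]$ satisfies

$$\operatorname{Var}_s\langle\phi,D_s^K\rangle\le81\pi^2.\tag{10}$$

Fix the list $A$ of features of a cell, and let $V$ be the span of the non-blank ones. The value of $\phi$ is then a function $F_A(s)$ whose Fourier coefficients vanish outside $V$. Put $F_n=\mathbb E[F_A\mid n]$. By symmetry, every $u\ne0$ satisfies $\Pr[u\in V\mid n]\le2^{-(d-n)_+}$. Cauchy–Schwarz and Parseval's identity give

$$\operatorname{Var}_sF_n=\sum_{u\ne0}\Big(\mathbb E\big[\mathbf 1\{u\in V\}\,\hat F_A(u)\mid n\big]\Big)^2\le2^{-(d-n)_+}.$$

The standard deviation of $\mathbb E_nF_n$ is at most the average of the standard deviations of the $F_n$. Together with (9), this proves (10).

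Apply Lemma 3 with $\nu=\mathbb E_sD_s^K$ and $\nu'=D_s^K$. By (10),
$$\mathbb E_sH^2(Q_{\nu'},Q_\nu)\le486\,N\epsilon_0^2\pi^2.$$
A transcript drawn from $Q_\nu$ is independent of $s$, so it gives the right answer with probability $1/2$. Success with probability $2/3$ forces the left side to be at least $1/36$. Hence $N=\Omega(1/(\epsilon_0\pi)^2)=\Omega(P^2/\epsilon_0^2)$. ∎

For this task, Theorem 1 with $\Gamma=2$ and $\eta=1/5$ gives $O(P^2\log^5P/\epsilon_0^2)$ cells. The exponent two is therefore exact. The reason for the gap is that only about one cell in $P$ is informative. Client privacy lets the other cells stay almost silent, while cell privacy forces them all to contribute noise.

**Theorem 5 (The exponential is necessary).** Let $m\ge K$ and suppose $\sigma=\epsilon^2K^2/m\ge2200$. There is a task such that:

1. a single $(\epsilon,0)$-client-private cell of size $K$ solves it with probability at least $0.9$, sending $O(K)$ bits;
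2. every $\epsilon_0$-cell-private protocol with cells of size $m$ that solves it with probability at least $2/3$ has $\Omega(e^{\sigma/400}/\epsilon_0^2)$ cells.

*Proof.* Set

$$\theta=\frac{\epsilon K}{20m},\qquad\beta=3200\,e^{-\sigma/200}\le\frac1{16},\qquad d=\left\lceil\frac{400e^K}{\beta}\right\rceil.$$

Since $\sigma\le K$, we have $\log d=O(K)$. For $s\in\{0,1\}^d$, let $D_s$ be the product distribution on $\{\pm1\}^d$ with mean $\theta s$. Given that $s$ has at least $\beta d/2$ ones, the task is to output some $j$ with $s_j=1$.

*Part 1.* Use the exponential mechanism [22]. With $\lambda=\tanh(\epsilon/4)\in[\epsilon/5,1/4]$, output $j$ with probability proportional to

$$Z_j=\prod_{k=1}^K\big(1+\lambda x_k(j)\big).$$

One record changes each weight by a factor of at most $e^{\epsilon/2}$, so the mechanism is $(\epsilon,0)$-client-private.

If $s_j=0$, then $\mathbb EZ_j=1$. By Markov's inequality, these weights total at most $40d$, except with probability $1/40$.

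If $s_j=1$, then $\mathbb EZ_j=M$, where
$$M=(1+\lambda\theta)^K\ge e^{\epsilon\theta K/10}=3200/\beta.$$
These weights are independent, each has variance at most $e^K$, and there are at least $\beta d/2\ge200e^K$ of them. By Chebyshev's inequality, they total at least $\beta dM/4\ge800d$, except with probability $1/50$. The failure probability is at most $1/40+1/50+1/20<0.1$.

*Part 2.* Write $Q_s$ for the transcript law under $D_s$, and $J$ for the output. Fix $s$. For $j$ with $s_j=0$, the likelihood ratio of $D_{s+e_j}^m$ to $D_s^m$ is
$$\Lambda_j=\prod_{k=1}^m\big(1+\theta x_k(j)\big).$$
Under $D_s^m$, the functions $\Lambda_j-1$ are orthogonal. Their squared norms equal $(1+\theta^2)^m-1\le e^{\sigma/400}$. As in [23], Bessel's inequality now limits the total information over all coordinates. With Lemma 3 it gives

$$\sum_{j:s_j=0}H^2(Q_{s+e_j},Q_s)\le6N\epsilon_0^2\,e^{\sigma/400}.$$

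Let the $s_j$ be independent Bernoulli variables with mean $\beta$. For any laws $Q,Q'$ and event $E$, we have $Q'(E)\le2Q(E)+2H^2(Q',Q)$. Hence

$$\Pr[s_J=1]=\frac\beta{1-\beta}\,\mathbb E_s\sum_{j:s_j=0}Q_{s+e_j}(J=j)\le4\beta\big(1+6N\epsilon_0^2e^{\sigma/400}\big).$$

By Chebyshev's inequality, $s$ has at least $\beta d/2$ ones with probability at least $0.99$. So the left side is at least $0.66$. Since $4\beta\le1/4$,

$$N\ge\frac{e^{-\sigma/400}}{60\beta\epsilon_0^2}=\frac{e^{\sigma/400}}{192000\,\epsilon_0^2}.\qquad∎$$

Consider protocols whose length is polynomial in $K$. Theorems 2 and 5 show that the smallest cell size $m\ge K$ that always permits polynomial overhead is $\Theta(K+\epsilon^2K^2/\log K)$. They also show that Corollary 1 does not extend to arbitrary statistical tasks.

## V. Illustrative Example

The following example shows why it matters that Theorems 1 and 3 preserve the cell size exactly. Let every record be $(a,(-1)^{a\cdot s})$, with $a$ uniform in $\mathbb F_2^d$, and let the task be to recover $s$. Without privacy, $O(d)$ records suffice, however they are divided among cells.

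Apply Lemma 2 with $s$ uniform and with $D'$ assigning random labels to uniform features. The test $\phi$ depends on $s$ only through $K-1$ records. Given these records, $s$ is uniform on an affine space with at least $2^{d-K+1}$ points. By (8), $\langle\phi,D_s-D'\rangle$ is the Fourier coefficient of $\phi^\circ$ at $s$. Parseval's identity therefore gives $\mathbb E_sG(D_s,D')\le2^{K-1-d}$.

Recovery with probability $2/3$ requires $\mathbb E_sH^2(Q_{D_s},Q_{D'})\ge1/36$. If $\delta\le1/(4608PK^2)$, inequality (2) forces

$$P\ge\frac{2^{d-K}}{288K^2\epsilon^2}$$

for every client-private protocol.

When $K\ge d$, a cell has full rank with probability at least $1/4$. It can then vote on a requested coordinate of $s$, and it uses $v=0$ otherwise. So $O(d\log(2d)/\epsilon_0^2)$ votes recover $s$ with cell privacy. Under either notion of privacy, cells of size $0.99d$ need exponentially many servers, while cells of size $d$ need only polynomially many.

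## VI. Conclusion

We compared the two natural privacy requirements in a graph federated architecture. On flat families, hiding whole cells squares the number of servers in the worst case, and one bit per cell is enough. With public features, both requirements are polynomially equivalent to $K$-wise statistical queries. On arbitrary distributions, the overhead is $\exp(\Theta(\epsilon^2K^2/m))$.

These results assume identically distributed records and concern the number of cells rather than running time. The powers of $K$ and $L$ are not optimized. The instance in Theorem 5 has exponential dimension. It remains open whether flatness can be dropped from Theorem 1 when an overhead polynomial in $P$, $K$ and $\ln|\mathcal D|$ is allowed.
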